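# A Necessary and Sufficient Condition for Uniqueness in Indscal with Large Random Component Matrices

Claude

*Autonomous unpublished manuscript*

An Indscal decomposition writes an $I\times I\times K$ array as a sum of $R$ rank-1 arrays with symmetric slices. We determine when it is almost surely unique, if both component matrices are randomly sampled and both $I$ and $K$ exceed an absolute constant. The constant is very large, but no relation between $I$ and $K$ is assumed, and neither component matrix needs full column rank. For these orders, the decomposition is unique with probability 1 if and only if $R(I+K-1)<KI(I+1)/2$ and $R\le I(I-1)/2$. This includes the last value of $R$ below the parameter count, and it includes the failure of real uniqueness when the count is met exactly. The proof also gives the dimension of the model.

Key words: Indscal, Candecomp, Parafac, three-way arrays, uniqueness, secant varieties.

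## 1. Introduction

The Indscal model of Carroll and Chang (1970) is the version of Candecomp/Parafac (CP) for an $I\times I\times K$ array with symmetric slices. With $R$ components, the fitted slices are

$$\mathbf X_k=\mathbf A\mathbf C_k\mathbf A^T,\qquad k=1,\dots,K, \tag{1}$$

where $\mathbf A$ is $I\times R$, $\mathbf C$ is $K\times R$, and the diagonal matrix $\mathbf C_k$ contains row $k$ of $\mathbf C$. Equivalently, the array equals $\sum_r \mathbf a_r\circ\mathbf a_r\circ\mathbf c_r$. We call $(\mathbf A,\mathbf C)$ *essentially unique* if every decomposition (1) of this array with at most $R$ components consists of the same $R$ rank-1 terms.

For random component matrices, the condition of Kruskal (1977) reads $2\min(I,R)+\min(K,R)\ge 2R+2$. Stegeman, Ten Berge, and De Lathauwer (2006) proposed a condition specific to Indscal. It requires $\mathbf C$ to have full column rank and allows $R$ up to about $I^2/\sqrt6$. Domanov and De Lathauwer (2015) showed that $R\le I(I-1)/2$ suffices when $K\ge R$ and $I\ge4$. Their bounds for $K<R$ stay below $I+K$.

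A parameter count suggests that much more is true. Each term has $I+K-1$ free parameters, so the natural limit is

$$R_*=\frac{KI(I+1)}{2(I+K-1)}.$$

Abo and Brambilla (2009) conjectured a complete list of the cases where the dimension of the model falls short of this count. Their conjecture was proved for $K\in\{I,I+1\}$ by Abo (2010), and for $K\ge4$, $I\ge K^3$ by Doležálek and Ken (2025).

The dimension only decides whether there are finitely many decompositions. Massarenti and Mella (2024), extending Casarotti and Mella (2023), deduce uniqueness for $R$ components from finiteness for $R+1$ components. With this, Taveira Blomenhofer and Casarotti (2023) obtained uniqueness for $R\le R_*-(I+K)$ and all orders. Such arguments cannot reach $R=\lfloor R_*\rfloor$, even if all dimensions are known.

In this paper we consider the following conditions:

(C1) $(\mathbf A,\mathbf C)$ is sampled from a distribution on $\mathbb R^{(I+K)R}$ with the same null sets as Lebesgue measure;

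(C2) $R(I+K-1)<KI(I+1)/2$;

(C3) $R\le I(I-1)/2$.

We prove that, under (C1) and for all sufficiently large $I$ and $K$, conditions (C2) and (C3) together are necessary and sufficient for almost sure uniqueness. The necessity of (C3) and of $R\le R_*$ is known; for the former see Wang and Seigal (2024). What we add is sufficiency, and nonuniqueness at $R=R_*$.

Several of our tools have precedents. Differentiating a dependency among tangent spaces, and testing uniqueness by a Hessian, go back to Terracini; see Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Splitting one mode is the device of Abo, Ottaviani, and Peterson (2009). Lemma 8 is a count in the spirit of Schofield (1992).

In the sequel, $n=I$, $V=\mathbb C^n$, and $av\in\mathrm{Sym}^2V$ is the symmetric product. A *quadric* $q$ is a symmetric bilinear form on $V$, that is, a linear form on $\mathrm{Sym}^2V$. It *vanishes* at $a$ if $q(a,a)=0$, and is *singular* at $a$ if $q(a,\cdot)=0$. A space of quadrics is singular at $a$ if one of its nonzero members is. A point of an irreducible variety over $\mathbb Q$ is *generic* if it lies on no proper subvariety defined over $\mathbb Q$. For $c$ in a vector space $W$, the tangent space of the rank-1 arrays at $c\otimes a^2$ is

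$$T(c,a)=W\otimes a^2+c\otimes aV .$$

We use two published results.

**Lemma 1** (Chiantini & Ciliberto, 2002, Proposition 2.6). *Let $X$ be an irreducible nondegenerate projective variety. The span of $t\le\operatorname{codim}X$ general points of $X$ contains no other point of $X$.*

**Lemma 2** (Abo & Brambilla, 2009, Theorem 3.13). *If $2\le b=\dim W\le n$ and $t\le b(n-b+2)/2$, then the sum of $t$ generic spaces $T(c_i,a_i)$ is direct.*

## 2. Almost Sure Uniqueness in Indscal

Our main result is the following.

**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds for all $I,K\ge N_0$ and all $R$.*

*(a) If (C1)–(C3) hold, then $(\mathbf A,\mathbf C)$ is essentially unique with probability 1, even when complex decompositions are admitted.*

*(b) If (C2) or (C3) fails, then there is a nonempty open set of real $(\mathbf A,\mathbf C)$ whose arrays have a second real decomposition. Under (C1), uniqueness then fails with positive probability.*

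As a by-product we obtain the dimension of the model. Put $\ell=I(I+1)/2-R$.

**Theorem 2.** *Let $I,K\ge N_0$ and $\ell\ge0$. Among the arrays with symmetric slices, those of the form (1) have codimension $\max\{0,\,K\ell-R\min(\ell,I-1)\}$.*

In this section we reduce both theorems to Proposition 1, a statement about one linear map. Sections 3 and 4 prove it for large and small $\ell$, respectively.

Let $Z$ consist of $R$ points $a_i\in V$, which we identify with their indices. Either all of them are generic, or seven are *special* and the others are generic. The special points are $(1,e_1,e_2,e_3,0,\dots,0)$ with $e\in\{0,1\}^3\setminus\{(1,1,1)\}$. They are needed only for the case $R=R_*$. The generic points are called *ordinary*.

Let $L$ be the space of quadrics vanishing on $Z$. Put $E_i=V/\langle a_i\rangle$ and define $d_i:L\to E_i^*$ by $d_iq=q(a_i,\cdot)$. If $\ell\ge n-1$, then $\dim L=\ell$ and every $d_i$ is onto. To see this, specialize $Z$ to vertices $(1,e)$, $e\in\{0,1\}^{n-1}$, with independent squares. The quadrics vanishing on this cube are spanned by the $n-1$ forms $x_j^2-x_0x_j$, whose differentials are independent at each vertex. We write $\lambda=\ell/(n-1)$.

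Given $S\subset Z$ and vectors $c_i\in W$ for $i\in S$, define

$$\Phi:\operatorname{Hom}(W,L)\to\bigoplus_{i\in S}E_i^*,\qquad Q\mapsto\big(Q_{c_i}(a_i,\cdot)\big)_{i\in S},$$

where $Q_w$ is the image of $w$. Let $\mathcal K=\ker\Phi$. The map is square when $|S|=\lambda\dim W$. It fails to be onto exactly when there is a *relation*

$$\sum_{i\in S}c_i\otimes a_iv_i=\sum_{j\in Z}w_j\otimes a_j^2 \tag{2}$$

with some $v_i\ne0$ in $E_i$. For $S=Z$, the space $\mathcal K$ is the annihilator of $\sum_i T(c_i,a_i)$.

For $Q\in\mathcal K$, let $\rho_i$ be the rank of $d_iQ$, and put

$$F_i=\{v\in E_i: Q_w(a_i,v)=0\text{ for all }w\in W\}.$$

For $i\in S$ we have $\rho_i\le\min(\dim W,n)-1$. Let $\gamma_i$ be the dimension of the radical of $Q_{c_i}$ restricted to $F_i$. We call $Q$ *regular* at $i$ if $\rho_i$ attains its bound and $\gamma_i=0$.

The triples $(Z,c,Q)$ for which $\mathcal K$ has its minimal dimension form an irreducible variety. We use three standard consequences.

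* *Constant rank.* Near a generic triple, kernel vectors and relations extend analytically when the data move.
* *Symmetry.* Generic dimensions do not change under permutations of the ordinary points in $S$, or of those outside $S$. In particular, if a family of vectors permuted by this symmetry has rank $r$, then any $r$ of them are independent.
* *Semicontinuity.* If $\Phi$ has maximal rank for some $c$, it has for generic $c$. If, in addition, $\rho_i$ attains its bound for some $Q$ in that kernel, then it does so generically, and the generic $\gamma_i$ is at most that of $Q$.

**Proposition 1.** *Let $n,K\ge N_0$, $\ell\ge n$, and*

$$|K\ell-R(n-1)|\le K+n-1. \tag{3}$$

*For $S=Z$, $\dim W=K$ and generic $c$, the map $\Phi$ has maximal rank. If there are no special points and $\mathcal K\neq0$, then a generic $Q\in\mathcal K$ is regular at every point.*

Notice that $K\ell-R(n-1)=Kn(n+1)/2-R(n+K-1)$. Hence (3) says that $|R-R_*|\le1$, while $\ell\ge n$ is (C3).

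*Proof of Theorem 2.* The codimension equals $\dim\mathcal K$. If $\ell\le n-1$, each $d_i$ is injective, so $\mathcal K=\operatorname{Hom}(W/\langle c_i\rangle_{i\in Z},L)$. This gives the formula. Let $\ell\ge n$. Independence of the tangent spaces is inherited when $R$ decreases, and spanning is inherited when $R$ increases. So we may move $R$ towards $R_*$ until (3) holds or $\ell=n-1$. □

*Proof of Theorem 1(a).* Generic uniqueness is inherited when $R$ decreases. It is also inherited when $K$ increases, because the $a_i^2$ are independent. Increase $R$ as long as (C2) and (C3) hold. If (3) does not yet hold, then $\ell=n$, and we decrease $K$ as long as (C2) holds. This leaves $K>(n-1)^2/2$. So we may assume (3), with $K\ell>R(n-1)$.

For $p=(c_i,a_i)_i$, put $\pi(p)=\sum c_i\otimes a_i^2$. Let $\Sigma$ be the closure of the image, which has dimension $R(n+K-1)$. The conclusions of Proposition 1 hold on a Zariski-open set $\Omega$ that is invariant under the rescalings that preserve each term. The image of its complement therefore has smaller dimension than $\Sigma$. So for generic $p$, the array $\pi(p)$ is a smooth point of $\Sigma$ and all its preimages lie in $\Omega$.

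Let $p'$ be such a preimage. Let $p(z)$ arise from $p$ by multiplying $c_1$ by $1+z$. Since $\pi$ is a submersion onto $\Sigma$ at $p'$, there is an analytic curve $p'(z)$ through $p'$ with $\pi(p'(z))=\pi(p(z))$. The tangent space of $\Sigma$ is constant along $\pi(p(z))$. Hence all $p'(z)$ have the same $\mathcal K$.

Choose $Q\in\mathcal K$ regular at all $a_i'$. Differentiating $Q_w(a_i',a_i')=0$ gives $\dot a_i'\in F_i$. Differentiating $Q_{c_i'}(a_i',\cdot)=0$ and restricting to $F_i$ shows that $\dot a_i'$ lies in the radical. Thus $\dot a_i'\in\langle a_i'\rangle$, and

$$c_1\otimes a_1^2=\tfrac{d}{dz}\pi(p'(z))\big|_{z=0}\in W\otimes\langle a_i'^2\rangle_i .$$

The same holds for every term, so the $a_i^2$ and the $a_i'^2$ have the same span. By Lemma 1 and (C3), the points agree up to scale and order. Then so do the terms. Finally, the real points of a proper subvariety form a null set. □

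*Proof of Theorem 1(b).* If $R>R_*$, the real fibers of $\pi$ have dimension greater than $R$ wherever its rank is maximal. Rescaling accounts for only $R$ dimensions.

If (C3) fails, it suffices to treat $\ell=n-1$. Take $Z$ among the vertices of the cube above, with independent squares. Any other vertex is a simple common zero of the $n-1$ quadrics of $L$. It persists as a real zero $a'$ for all nearby real $Z$. Then $a'^2$ is a combination of the $a_i^2$, and can replace one of them in the decomposition.

It remains to treat $R=R_*$ under (C3). Take $p$ real, with the seven special points and otherwise generic. By Proposition 1, $d\pi$ is onto at $p$. The squares of the eight vertices of the three-dimensional cube satisfy $\sum_e(-1)^{e_1+e_2+e_3}(1,e)^2=0$. Use this to replace the seventh special point by the missing vertex. This gives a second real decomposition $p'$. Its vectors $c_i'$ arise from the $c_i$ by an invertible rational linear map, and a symmetry of the cube takes its seven vertices to the special points. So $d\pi$ is onto at $p'$ as well. Hence every real parameter near $p$ has a second decomposition near $p'$. □

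The following lemma is used in both remaining sections.

**Lemma 3.** *A $b$-dimensional subspace $U\subset L$ is singular at no more than $2bn$ ordinary points.*

*Proof.* We may assume that there are $z>2bn$ ordinary points. The quadrics of rank at most $r$ depend on at most $rn$ parameters. So a nonzero one can vanish at $z$ generic points only if $z\le rn$. Hence all nonzero members of $L$ have rank greater than $2b$.

For each ordinary singular point $a_i$, choose a nonzero $q_i\in U$ singular there. From the $q_i$, select greedily by increasing rank a basis $p_1,p_2,\dots$ of their span, with ranks $r_1\le r_2\le\cdots$. Put $U_j=\langle p_1,\dots,p_j\rangle$, and let $z_j$ count the $i$ with $q_i\in U_j\setminus U_{j-1}$. These $q_i$ have rank at least $r_j$.

The kernels of the members of $U_j$ of rank at least $r_j$ cover a set of codimension at least $r_j-j+1\ge r_j/2$ in $V$. The tuple $(p_1,\dots,p_J)$ depends on at most $n\sum_{j\le J}r_j$ parameters. As the points are generic,

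$$\sum_{j\le J}r_j(z_j-2n)\le0\qquad\text{for every }J.$$

The weights $1/r_j$ are positive and nonincreasing, so summation by parts gives $\sum_j(z_j-2n)\le0$. □

## 3. Maximal Rank When Many Quadrics Remain

Put $\varepsilon=10^{-5}$ and $\beta=10^{12}$. In this section we prove Proposition 1 for $\ell\ge\varepsilon n^2$. For large $N_0$, inequality (3) implies

$$\lambda\ge\varepsilon n,\qquad |R-K\lambda|\le1/\varepsilon,\qquad n-2\lambda=\frac{2(R-1)}{n-1}-2\ge\varepsilon K .$$

So we may assume that $\lambda$, $n-2\lambda$ and $R/n$ exceed any given constant.

The plan is to split $W$ into pieces of bounded dimension. Lemmas 4–6 treat a single piece, and Lemma 7 joins pieces without losing rank or regularity. In these lemmas $b=\dim W$ satisfies $2\le b\le2\beta$.

**Lemma 4.** *Let $\bar V$ have dimension $n$ or $n-1$, and let $V_*\subset\bar V$ have dimension at most 4. In $W\otimes\mathrm{Sym}^2\bar V$, the sum of $W\otimes\mathrm{Sym}^2V_*$, at most $b\lambda+2$ generic spaces $T(c_i,a_i)$, and at most $4bn$ generic spaces $W\otimes a_j^2$ is direct.*

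*Proof.* Write $\bar V=V_*\oplus V_1\oplus V_2$ with $\dim V_1=16b$. Take the $a_i$ generic in $V_2$, and choose $V_3\subset V_2$ of dimension $\lceil n/4\rceil$. Specialize the $a_j$ to points $e+zy$, where $e$ runs through a basis of $V_1$, and $y$ is zero or in a basis of $V_3$. There are at least $4bn$ such points. As $z\to0$, the span of their squares tends to $\langle e^2\rangle_e+V_1V_3$, which has the same dimension.

Consider a vanishing sum in this limit. By Lemma 2, applied to its component in $W\otimes\mathrm{Sym}^2V_2$, the tangent terms have the form $c_i\otimes a_iv_i$ with $v_i\in V_*\oplus V_1$. The vectors $c_i\otimes a_i$ are independent in $W\otimes(V_2/V_3)$, since there are at most $bn/2$ of them. Hence all $v_i=0$, and the remaining terms vanish too. □

**Lemma 5.** *Let $S$ consist of $t$ ordinary points, and let $c$ be generic.*

*(i) Every nonzero $Q\in\mathcal K$ is injective, if $b=2$ and $t\ge2\lambda-1$, or if $b\ge3$ and $t\ge b\lambda-3\lambda/4$.*

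*(ii) $\Phi$ has maximal rank.*

*Proof.* We use induction on $b$. For $b=2$, a nonzero noninjective $Q$ gives a quadric in $L$ that is singular at $t_1=\lceil2\lambda\rceil-2$ ordinary points. The quadrics singular at these points form a space of dimension $\binom{n-t_1+1}2$, and

$$\binom{n+1}2-\binom{n-t_1+1}2-t_1=\frac{t_1(n-1)}2+\frac{t_1(n-t_1)}2\ge\ell+7 .$$

So this dimension is at most $R-7-t_1$, and the other ordinary points leave no such quadric.

Let $b\ge3$ and suppose that (i) fails. The line $\langle w\rangle$ killed by $Q$ depends on $b-1$ parameters. So for a fixed $w\ne0$, the $c\in W^t$ that admit a nonzero $Q\in\mathcal K$ with $Q_w=0$ form a set of codimension at most $b-1$. Such a set projects dominantly onto some $t-b+1$ of the factors: adjoin the factors one at a time, and discard those that add fewer than $b$ dimensions. As $t-b+1\ge(b-1)\lambda$, this contradicts (ii) for $W/\langle w\rangle$.

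For (ii), it suffices to take $t=\lfloor b\lambda\rfloor$ or $\lceil b\lambda\rceil$. Suppose that there are both a nonzero $Q\in\mathcal K$ and a relation (2). By Lemma 4, $w_j\ne0$ for more than $4bn$ ordinary $j\notin S$. Move one such $a_j$, differentiate (2), and pair with $Q$. This gives $Q_{w_j}(a_j,\dot a_j)=0$ for all $\dot a_j$. By (i), the image of $Q$ is singular at all these points, which contradicts Lemma 3. □

**Lemma 6.** *Suppose that there are no special points, $b=3$, and $|S|=\lceil3\lambda\rceil-1$. Then, generically, $\rho_i=2$ and $\gamma_i\le14$ for $i\in S$.*

*Proof.* We first construct at least $3\lambda$ independent tangent spaces, and an element $Q$ annihilating them that has these properties at one point.

Write $V=V_0\oplus V_1\oplus\dots\oplus V_{2r}$, with $6\le\dim V_0\le9$ and $V_\alpha=\mathbb C^2$ for $\alpha\ge1$. Match these planes in pairs. To each pair attach two generic symmetric $3\times3$ matrices, jointly conjugated by a generic matrix. This gives a matrix $\Lambda_\alpha$ for each plane. For each eigenvector $c_i$ of $\Lambda_\alpha$, with eigenvalue $\theta_i$, put $a_i=\bar a_i+u_i$, where $\bar a_i=(1,\theta_i)\in V_\alpha$ and $u_i\in V_0$ is generic. There are $6r\ge3\lambda$ points.

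Take two planes $V_\alpha,V_{\alpha'}$, with matrices $\Lambda,\Lambda'$ and points indexed by $i,j$, respectively. A linear form on $W\otimes V_\alpha\otimes V_{\alpha'}$ annihilates all $c_i\otimes\bar a_i\otimes V_{\alpha'}$ and $c_j\otimes V_\alpha\otimes\bar a_j$ exactly when it has the form

$$B(w)=\begin{pmatrix}x\Lambda\Lambda'w&-x\Lambda w\\-x\Lambda'w&xw\end{pmatrix},\qquad x\in W^*,\quad x\Lambda\Lambda'=x\Lambda'\Lambda. \tag{4}$$

For unmatched planes the commutator is invertible. So these six subspaces of dimension 2 have a direct sum.

Now suppose that $\sum(w_i\otimes a_i^2+c_i\otimes a_iv_i)=0$. By the last observation, $v_i\in V_0\oplus\bar V$, where $\bar V$ is the sum of the matched planes to which $i$ belongs. Fix this pair and extend its six $u_i$ to a basis of $V_0$. Subtracting a multiple of $a_i$, we may assume that $v_i$ has no $u_i$-coordinate. In the component in $W\otimes V_0\bar V$, the coefficient of $u_j$ is

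$$2w_j\otimes\bar a_j+c_j\otimes\bar v_j+\sum_{i\ne j}\xi_{ij}\,c_i\otimes\bar a_i=0,$$

where $\bar v_j$ is the $\bar V$-part of $v_j$, and $\xi_{ij}$ is the $u_j$-coordinate of $v_i$. The five vectors $c_i\otimes\bar a_i$ are independent in $(W/c_j)\otimes(\bar V/\bar a_j)$, because $\Lambda$ and $\Lambda'$ have simple eigenvalues and no common eigenvector. So $\xi_{ij}=0$. The other basis vectors of $V_0$ likewise have coordinate zero in each $v_i$. It follows that $w_j=\eta_jc_j$ and $v_j=-2\eta_j\bar a_j$. The component in $W\otimes\mathrm{Sym}^2\bar V$ then gives $\eta_j=0$. Thus the tangent spaces are independent.

For matched planes, the commutator is conjugate to a skew matrix of order 3, so (4) has a solution $x\ne0$. If $x$ were a left eigenvector of one matrix, it would be one of both, which is impossible. Hence $\det B(w)\not\equiv0$. Let $Q$ be the sum of these forms $B$ over all pairs, regarded as quadrics on $V/V_0$. It annihilates all the tangent spaces. At a point $i$ of the first pair, each other pair contributes rank 4 to $Q_{c_i}$. So this quadric has rank at least $n-13$. Moreover,

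$$d_iQ_w\ \text{has the coordinates}\ \big(x\Lambda'(\Lambda-\theta_i)w,\ -x(\Lambda-\theta_i)w\big).$$

Choose $i$ such that its left eigenvector is not in $\langle x,x\Lambda'\rangle$. Then $\rho_i=2$ and $\gamma_i\le12+2$.

By semicontinuity, the same holds for a generic member of the space $\mathcal F$ of all maps $W\to\mathrm{Sym}^2V^*$ that annihilate $T(c_i,a_i)$ for $i\in S$. Finally, let $Q\in\mathcal K$ be generic. By Lemma 5(i), Lemma 3 and symmetry, $d_jQ$ is injective for every $j\notin S$. So the quadrics of each nearby member of $\mathcal F$ have common zeros near these $a_j$. Hence $Q$ ranges over a dense subset of $\mathcal F$ as the points outside $S$ vary. □

**Lemma 7.** *Let $b\ge\beta$, and let $S$ consist of $t$ ordinary points, with $b\lambda-\lambda/4\le t<b\lambda$. Let $a_0,a_1$ be two further points of $Z$, with $a_0$ ordinary, and let $c_i$, $i\in S\cup\{0\}$, be generic. For any nonzero $Q\in\mathcal K$, put*

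$$\mathcal T=\{(\dot c,\dot Q)\in W^S\times\operatorname{Hom}(W,L):\ \dot Q_{c_i}(a_i,\cdot)+Q_{\dot c_i}(a_i,\cdot)=0\text{ for }i\in S\}.$$

*Let $v_0\in E_0$ and $w\otimes v\in W\otimes E_1$ be not both zero. Suppose that $w\otimes v$ is not a nonzero multiple of any $c_i\otimes a_i$, $i\in S\cup\{0\}$. Then $\dot Q_{c_0}(a_0,v_0)+\dot Q_w(a_1,v)$ is not identically zero on $\mathcal T$.*

*Proof.* Otherwise this functional is a combination of the equations of $\mathcal T$. That is, there are $v_i,w_j$ with

$$c_0\otimes a_0v_0+w\otimes a_1v+\sum_{i\in S}c_i\otimes a_iv_i=\sum_{j\in Z}w_j\otimes a_j^2, \tag{5}$$

$$Q_u(a_i,v_i)=0\qquad(u\in W,\ i\in S). \tag{6}$$

Let $Y$ be the set of ordinary points outside $S\cup\{0,1\}$, and keep the other points and $c$ fixed. Since a solution exists for generic $Y$, we may choose $Q,v_0,w,v,v_i,w_j$ as analytic functions of $Y$ near a generic value.

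We claim that $w_j\ne0$ for more than $4bn$ points $j\in Y$. If not, apply Lemma 4 to (5) in $V/\langle a_1\rangle$. The squares of the special points other than $a_1$ remain independent there, because $d_1$ is onto. We find that $v_i=\xi_ia_1$ in $E_i$ for $i\in S\cup\{0\}$, and (5) reduces to $w\otimes v=-\sum\xi_ic_i\otimes a_i$ in $W\otimes E_1$. By Lemma 1 for rank-1 matrices and our hypothesis, $w\otimes v=0$. Then all $\xi_i=0$, so $v_0=0$. This proves the claim.

By Lemma 5(i), $Q$ is injective. Put $b'=\lfloor t/(4n)\rfloor$. By Lemma 3, a $b'$-dimensional subspace of its image is singular at no more than $t/2$ points of $S$. So we can choose $S_0\subset S$, with $|S_0|=\lfloor\lambda/2\rfloor$, on which $\rho_i\ge b'$. As $\beta\varepsilon^2/8=12.5$,

$$\sum_{i\in S_0}\rho_i>4n. \tag{7}$$

Let $\Theta$ be the vector space of all $Q'\in\operatorname{Hom}(W,L)$ and $(u_i)\in W^{S}$, with $u_i=0$ outside $S_0$, such that:

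1. $Q'_{c_i}(a_i,\cdot)=Q_{u_i}(a_i,\cdot)$ for $i\in S$;
2. $Q'$ annihilates $c_0\otimes a_0V+w\otimes a_1V+W\otimes a_1v$;
3. every element of $\mathcal K$ annihilates $\sum u_i\otimes a_iv_i$.

These are at most $t(n-1)$, $3n$ and $\dim\mathcal K=b\ell-t(n-1)$ linear equations, respectively. Hence $\dim\Theta\ge b|S_0|-3n$. By the third condition,

$$\sum_{i\in S}u_i\otimes a_iv_i=\sum_{i\in S}c_i\otimes a_iy_i+\sum_{j\in Z}w_j'\otimes a_j^2 \tag{8}$$

for some $y_i,w'_j$. Now move one point $j\in Y$. Pair the derivative of (5) with $Q'$, then use the derivative of (6), and then pair (8) with $\dot Q$. This gives

$$2Q'_{w_j}(a_j,\dot a_j)=\sum_iQ_{u_i}(a_i,\dot v_i)=-\sum_i\dot Q_{u_i}(a_i,v_i)=2Q_{w_j'}(a_j,\dot a_j).$$

So $Q'_{w_j}-Q_{w'_j}$ is singular at $a_j$ for every $j\in Y$. These quadrics lie in a space of dimension at most $2b$. By Lemma 3 and the claim, one of them is zero for a $j$ with $w_j\ne0$. For this $j$, the quadric $Q'_{w_j}$ lies in the image of $Q$. Since $\Theta$ is not a finite union of proper subspaces, one $j$ serves for all of $\Theta$.

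Therefore $Q'_{w_j}=0$ on a subspace of $\Theta$ of codimension at most $b$. On this subspace, Lemma 5(i) for $S\setminus S_0$ gives $Q'=0$, and so $u_i\in\ker d_iQ$. Thus

$$b|S_0|-3n-b\le\sum_{i\in S_0}(b-\rho_i),$$

which contradicts (7). □

*Proof of Proposition 1 for $\ell\ge\varepsilon n^2$.* Write $K=3+b_1+\dots+b_p$, with $p\ge14$ and $\beta\le b_j\le2\beta$. Put $k=3+b_1+\dots+b_j$. For $j<p$, consider sets $S$ of size $\lceil k\lambda\rceil-1$ or $\lceil k\lambda\rceil$. For $j=p$, take $|S|=\min(R,\lceil K\lambda\rceil)$. If there are special points, let $S$ contain exactly the first $\min(j,7)$ of them. We prove by induction on $j$ that, for $\dim W=k$ and generic $c$:

(i) $\Phi$ has maximal rank;

(ii) if there are no special points and $\mathcal K\ne0$, then generically $\rho_i=\min(k,n)-1$ and $\gamma_i\le\max(0,14-j)$ for $i\in S$.

The case $j=p$ gives the proposition, since injectivity persists when $S$ grows. The case $j=0$ is Lemmas 5 and 6.

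For the step, write $W=W_1\oplus W_2$, with dimensions $k_1=k-b_j$ and $b=b_j$. Divide $S$ into a set $S_1$ of size $\lceil k_1\lambda\rceil-1$ containing the earlier special points, an ordinary point $a_0$, the new special point if there is one, and a set $S_2$. Take $c_i$ generic in $W_1$ on $S_1$, and generic in $W_2$ on $S_2$ and at the new special point. Take $c_0=c_0'+c_0''$ generic in $W$.

Let $\mathcal K_1,\mathcal K_2$ be the kernels for $(W_1,S_1)$ and $(W_2,S_2)$. Define $\partial_1Q_1=(Q_1)_{c_0'}(a_0,\cdot)$ and $\partial_2Q_2=(Q_2)_{c_0''}(a_0,\cdot)$. By induction, the map $\Phi$ for $(W_1,S_1)$ is onto, and $\partial_1$ is injective on $\mathcal K_1$.

If $|S_2|\ge b\lambda$, then $\mathcal K_2=0$ and hence $\mathcal K=0$. Otherwise Lemma 7 applies to $S_2$, and (i) amounts to maximal rank of

$$\mathcal K_2\to E_0^*/\partial_1\mathcal K_1 .$$

If there is a new special point $a_1$, the summand $E_1^*$ is added to the target. Suppose that, for generic $c$ on $S_2$, this map has a kernel vector $Q_2\neq0$ and a nonzero functional vanishing on its image. By constant rank, $Q_2$ extends as a kernel vector in every direction $\dot c$. Every element of $\mathcal T$ differs from such a derivative by an element of $\mathcal K_2$. So the functional vanishes on $\mathcal T$, contrary to Lemma 7. This proves (i).

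For (ii), let $a_1$ now be a point of $S_1$. Let $\mathcal M$ be the manifold of pairs $(c|_{S_2},Q_2)$ with $0\ne Q_2\in\mathcal K_2$, over the Zariski-open set where (i) and Lemma 7 hold. Its tangent spaces are the spaces $\mathcal T$. By Lemma 7, $\partial_2:\mathcal M\to E_0^*$ is a submersion. Its image is open and meets $\partial_1\mathcal K_1$, because $\mathcal K\ne0$. So it contains $-\partial_1Q_1$ for some generic $Q_1\in\mathcal K_1$. Fix this $Q_1$, and let $\mathcal M_1$ be the corresponding fiber. On $\mathcal M_1$, the pair $Q=(Q_1,Q_2)$ lies in $\mathcal K$.

Let $F$ be the space $F_1$ of $Q_1$, and put $q=(Q_1)_{c_1}$. No point $a_i$ outside $S_1$ lies in $F$. Otherwise all of them would, by symmetry, and $d_1Q_1$ would be zero. The space $F_1$ of $Q$ is the right kernel of the pairing

$$P(w,v)=(Q_2)_w(a_1,v),\qquad w\in W_2,\ v\in F.$$

By Lemma 7, for all nonzero $w$ and $v$, the function $P(w,v)$ has nonzero differential everywhere on $\mathcal M_1$.

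Work where $P$ and the quadratic form $H(w,v)=q(v,v)+2P(w,v)$ have locally constant rank. The derivative of a matrix of constant rank pairs its left and right kernels to zero. Hence $P$ has maximal rank, and $\rho_1=\min(k,n)-1$.

If $F_1=0$, then $\gamma_1=0$. Otherwise $P$ has no left kernel, and the radical of $q|_{F_1}$ is the projection of $\ker H$. For $(w,v)\in\ker H$ we have $\dot P(w,v)=0$, which forces $w=0$. So the radical of $q|_{F_1}$ lies in that of $q|_F$. If the latter contains some $v\ne0$, we can choose the point of $\mathcal M_1$ such that $v\notin F_1$. Thus $\gamma_1$ decreases unless it is already zero. Semicontinuity and symmetry give (ii). □

## 4. Maximal Rank When Few Quadrics Remain

We now assume $n\le\ell<\varepsilon n^2$, and put $m=\ell-n+1$. We will show that either $\mathcal K=0$, or generically $d_iQ$ is onto at the ordinary points.

We need a slightly more general setting. For some ordinary points outside $S$, the square $a_j^2$ in the definition of $L$ may be replaced by a generic $\zeta_j\in\mathrm{Sym}^2V$. Those points are then deleted from $Z$. The maps $d_i$ remain onto, by semicontinuity.

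In Lemmas 8–10, $\dim W=k>8n$, the set $S$ contains $t\ge k$ ordinary points, $\mathcal K\ne0$, and $(c,Q)$ is generic. Let $\rho$ be the common value of $\rho_i$ at the ordinary points of $S$, and put $f=n-1-\rho$. Since these points span $V$, we have $\rho\ge1$. Let $M\subset L^*$ be the sum of the $f$-dimensional spaces $a_iF_i$ over these points, and let $U\subset L$ be its annihilator. Write $\mu=\dim M$ and $\nu=\dim U$, so that $\mu+\nu=\ell$. The space $U$ contains the image of $Q$, and $\dim d_iU=\rho$ at each of these points.

**Lemma 8.** *If $f=0$, then $\Phi$ is onto. If $f\ge1$, then*

$$t\rho<\mu n+k\nu\qquad\text{and}\qquad \mu(k-8n)\le tf. \tag{9}$$

*Proof.* Differentiate a relation with respect to $c_i$ and pair it with $Q$. This gives $v_i\in F_i$. If $f=0$, only the special points remain in the relation. Their $c_i$ are independent and their $d_i$ are onto, so their $v_i$ vanish too.

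Let $f\ge1$ and fix $L$. The pairs $(c,Q)$ depend on $k|S|+\dim\mathcal K$ parameters. The space $M$ is spanned by $\mu$ vectors $a_iv$, so it depends on at most $\mu n$ parameters. Given $M$, the map $Q$ depends on at most $k\nu$. Given $Q$, each ordinary $c_i$ lies in a subspace of codimension $\rho$. Hence

$$\dim\mathcal K\le\mu n+k\nu-t\rho.$$

Now use $\dim\mathcal K\ge1$, $\dim\mathcal K\ge k\ell-(t+7)(n-1)$, and $\mu\ge1$. □

**Lemma 9.** *Let $S'$ be a set of ordinary points of $S$. For $i\in S'$, let $q_i\in U$ be singular at $a_i$, and let $v_i\in F_i$. Suppose that $\sum q_i\otimes a_iv_i=0$ in $U\otimes M$. Then, in $U\otimes\mathrm{Sym}^2V$,*

$$\sum_{i\in S'}q_i\otimes a_iv_i=\sum_{j\in Z}w_j\otimes a_j^2 ,$$

*where each $w_j$ lies in the span of the $q_i$, and $w_j$ is singular at $a_j$ for all ordinary $j\notin S'$.*

*Proof.* Such an identity holds if we admit further terms $w_j\otimes\zeta_j$. Move one ordinary $a_j$ with $j\notin S'$, or one $\zeta_j$. The spaces $U$ and $F_i$ move analytically. Extend a basis of $U$ accordingly, and let $\phi$ be the linear map that sends $q\in U$ to its derivative. Differentiating $q_i(a_i,v_i)=0$ gives $\phi(q_i)(a_i,v_i)=0$, because $q_i$ is singular at $a_i$.

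Apply $\phi$ to the first factor of the identity and contract. The left side vanishes. On the right, only the moving term remains. It gives $w_j(a_j,\dot a_j)=0$ for all $\dot a_j$, or $w_j(\dot\zeta_j)=0$ for all $\dot\zeta_j$. In the second case $w_j=0$. □

**Lemma 10.** *Let $S_0$ consist of at most $\min(\rho+1,n/100)$ ordinary points of $S$, and let $v_i\in F_i$, $i\in S_0$, be not all zero. Then $\sum a_iv_i$ is not a combination of the squares of at most $n^2/4$ points of $Z$.*

*Proof.* Suppose that it is, and let $A_0$ be the span of $S_0$. The points outside $S_0$ that occur have independent squares in $\mathrm{Sym}^2(V/A_0)$. So their coefficients vanish, and $\sum a_iv_i\in\mathrm{Sym}^2A_0$. Hence all $v_i\in A_0$. But the other ordinary points of $S$ span the $\rho$-dimensional space $E_i/F_i$. By symmetry, any $\rho$ of them are independent there. So $v_i=0$ in $E_i$ for every $i$. □

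*Proof of Proposition 1 for $m>10^5$.* Take $S=Z$ and $k=K$, and suppose that $\mathcal K\ne0$. By (3), we have $t\ge K$ and $K\ge0.4\,n^3/\ell$. Also $t\ge0.49n^2$. By Lemma 8 it suffices to exclude $f\ge1$.

Some ordinary $Q_{c_i}$ is nonzero, so $\nu>\rho$. Every $(\rho+1)$-dimensional subspace of $U$ is singular at all ordinary points. Lemma 3 therefore gives $\rho\ge n/5$. Put $\theta=\rho/\nu$, $\eta=1-\theta$ and $h=\lfloor n/100\rfloor$.

We build a subspace $U'\subset U$ that is singular at many points, in stages, starting from zero. Suppose that the current $U'$ has dimension $b<0.09n$. By Lemma 3, we can choose $h$ ordinary points at which it is not singular. For each of them, the image of $U\cap\ker d_i$ in $U/U'$ has codimension $\rho-b$. Put

$$g=\Big\lfloor h\,\frac{\rho-b}{\nu-b}\Big\rfloor+1\le h,$$

and take $h$ vectors $y_i\in\mathbb C^g$ in general position. By counting equations, there is a nonzero linear map $\psi:\mathbb C^g\to U/U'$ that sends each $y_i$ into the corresponding image.

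If $\psi$ has rank $g'$, then at least $h-g+g'\ge g'h/g$ of the $\psi(y_i)$ are nonzero. Lift these to quadrics $q_i\in U$ singular at $a_i$, and enlarge $U'$ by the image of $\psi$. Since

$$\frac gh\le\theta-\frac{b\eta}{\nu-b}+\frac1h\le\theta\Big(1-\frac{\eta b}n+\frac1{h\theta}\Big),$$

this stage supplies at least $\frac{g'}{\theta}\big(1+\frac{\eta b}{n}-\frac1{h\theta}\big)$ new points.

The process stops with $b_*=\dim U'$ between $0.09n$ and $0.1n$. Summing over the stages, $\sum g'b\ge b_*(b_*-h)/2\ge0.04\,nb_*$. So the set $S'$ of points obtained satisfies

$$\frac{\theta|S'|}{b_*}\ge1+0.04\,\eta-\frac1{h\theta}. \tag{10}$$

The map $\bigoplus_{i\in S'}F_i\to U'\otimes M$ given by $(v_i)\mapsto\sum q_i\otimes a_iv_i$ is injective. Indeed, take a nonzero kernel element. By Lemma 9, the right side of its identity involves only special points and points where $U'$ is singular. By Lemma 3, there are at most $n^2/5+7$ of these. Consider the last stage with some $v_i\ne0$. Apply a linear form on $U'$ that kills the earlier stages but none of the $q_i$ of that stage. The result contradicts Lemma 10.

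Hence $|S'|f\le b_*\mu$, and $\theta\mu/f$ is at least the right side of (10). On the other hand, (9) and $f\le5\rho$ give

$$\frac{\theta\mu}{f}<\frac K{K-13n}\le1+\frac{26n}K. \tag{11}$$

Now $\lambda=(\mu+\nu)/(f+\rho)$ is a weighted mean of $\mu/f$ and $1/\theta$. So (11) gives $\theta\le1/\lambda+26n/K$, and hence $\eta\ge m/\ell-26n/K$. Moreover, $26n/K\le65\ell/n^2$. Since $\theta\ge n/(5\ell)$, we also have $1/(h\theta)\le505\ell/n^2$. Combining these bounds with (10) and (11) yields

$$mn^2\le15000\,\ell^2 .$$

If $m\le n$, this gives $m\le60000$. If $m>n$, then $m>\ell/2$, and it gives $\ell\ge n^2/30000$. Both are excluded. □

For bounded $m$, we pass from generic $\zeta_j$ to squares by means of the following lemma.

**Lemma 11.** *Let $m\le10^5$, and let $L^+$ be the space of quadrics vanishing on $Z$ with one ordinary point removed. A basis of $L^+$ satisfies no nonzero polynomial equation of degree at most $n^3$.*

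*Proof.* The property is open among configurations with independent squares, so one example containing the special points suffices. Write the chart $x_0=1$ as

$$\mathbb C^3\times\prod_{\alpha=0}^m\mathbb C^{n_\alpha},\qquad n_\alpha\ge\Big\lfloor\frac{n-4}{m+1}\Big\rfloor.$$

In $\mathbb C^3$, take the cube. In $\mathbb C^{n_\alpha}$, take a set $Z_\alpha$ of $\binom{n_\alpha+1}2$ generic points, translated so that it contains 0. It lies on $n_\alpha+1$ independent quadrics, which form a vector $g_\alpha$.

Each of these sets spans its factor affinely. So a quadric vanishing on their product has no mixed terms, and is a sum of quadrics vanishing on the factors. These quadrics form a space of dimension $n+m=\ell+1$. Hence the product contains $R-1$ points with independent squares, including the special points, and this space is their $L^+$.

By Lemma 1, the common zeros of $g_\alpha$ in projective space are exactly $Z_\alpha$. They are simple, since the maps $d_i$ are onto. So $[x_0^2:g_\alpha]$ is a finite morphism from $\mathbb P^{n_\alpha}$ onto a hypersurface $H_\alpha$, with a fiber of length $|Z_\alpha|\le n^2$. Its degree is therefore at most $n^2$, and $\deg H_\alpha\ge2^{n_\alpha}/n^2>n^3$ for large $n$.

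The basis of $L^+$ maps the chart onto a dense subset of the product of $\mathbb C^3$ and the affine parts of the $H_\alpha$. A nonzero polynomial vanishing on this product has degree at least $\min_\alpha\deg H_\alpha$. □

*Proof of Proposition 1 for $m\le10^5$.* Put $t_0=10^7\ell$. Let $t_0\le|S|<2t_0$, and let $k=\lfloor|S|/\lambda\rfloor$ or $\lfloor|S|/\lambda\rfloor+1$. Then $t\ge k>8n$. We claim that $\Phi$ has maximal rank, and that $\rho=n-1$ if $\mathcal K\ne0$.

First replace the squares of all ordinary points outside $S$ by generic $\zeta_j$. Suppose that $\mathcal K\ne0$ and $f\ge1$. For large $n$, (9) gives $\mu/f\le1+10^{-6}$. Let $r$ be the rank of $Q$. Then $r\le\rho+m$, because $\ker d_i$ has dimension $m$. The quadrics $q_i=Q_{c_i}$ at the ordinary points of $S$ span the image of $Q$. By symmetry, any $r$ of them are independent.

On any $\lfloor r\mu/f\rfloor+1$ of these points there is a nontrivial equation $\sum q_i\otimes a_iv_i=0$ in $U\otimes M$, by counting dimensions. Choose $i$ with $v_i\ne0$. Apply a linear form that kills $r-1$ of the other quadrics in the equation, but not $q_i$. This leaves at most

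$$\lfloor10^{-6}r\rfloor+2\le\min(\rho+1,n/100)$$

terms. By Lemma 9, their sum is a combination of the squares of at most $2t_0+7$ points. This contradicts Lemma 10. With Lemma 8, the claim holds for generic $\zeta_j$.

Next, restore the squares one at a time. Fix all data except one $\zeta$, and let $L^+$ be the space obtained by omitting the condition imposed by $\zeta$. By semicontinuity, $L^+$ has the property of Lemma 11. Then $\mathcal K$ is the kernel of a map

$$\operatorname{Hom}(W,L^+)\to W^*\oplus\bigoplus_{i\in S}E_i^*,$$

in which $k$ rows are linear in $\zeta|_{L^+}$ and the others are constant. Its maximal minors have degree at most $k$ in $\zeta|_{L^+}$. So do the kernel vectors $Q(\zeta)$ given by Cramer's rule.

Take a maximal minor that is nonzero for generic $\zeta$. If $\mathcal K\neq0$, multiply it by a nonzero minor of order $n-1$ of some $d_iQ(\zeta)$. This is a nonzero polynomial of degree at most $kn\le n^3$ whose nonvanishing implies the claim. By Lemma 11, it does not vanish for all $\zeta=a^2$. Thus the claim holds for the original $L$.

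Finally, divide $Z$ into sets of size $t_0$ and a last set $S$, with $t_0\le|S|<2t_0$, that contains any special points. Give each set of size $t_0$ its own direct summand of $W$, of dimension $t_0/\lambda=10^7(n-1)$. By the claim, these blocks of $\Phi$ are bijective. By (3), a summand of positive dimension $k'$ remains for $S$.

If $k'\le|S|/\lambda$, the last block is injective, since injectivity persists when $\dim W$ decreases. Otherwise, take its $c_i$ in a subspace of dimension $\lfloor|S|/\lambda\rfloor+1$. The block is then onto, and its kernel contains a $Q$ with $\rho_i=n-1$ at an ordinary point. Semicontinuity and symmetry complete the proof of Proposition 1, and hence of Theorems 1 and 2. □

## 5. Discussion

For all sufficiently large $I$ and $K$, we have found the exact range of $R$ in which an Indscal solution with random component matrices is almost surely unique. There are only two obstructions. Either the model has at least as many parameters as the array has distinct entries, or the span of the matrices $\mathbf a_r\mathbf a_r^T$ contains a further rank-1 matrix. For $K=I$, uniqueness holds up to about $I^2/4$ components, whereas Kruskal's condition allows about $3I/2$.

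Some restriction on the order is unavoidable. For $K=2$ and $R=I$, the solution is unique although $R=R_*$. The case $(I,K,R)=(4,5,6)$ satisfies (C2) and (C3), but the model has deficient dimension and so is not unique (Abo & Brambilla, 2009). Our constant $N_0$ is far beyond the orders met in practice, and we have not tried to reduce it. Theorem 1 makes no claim when $I$ or $K$ is below $N_0$.

Uniqueness here refers to decompositions of the form (1). We have not shown that a CP decomposition without the symmetry constraint must coincide with the Indscal solution throughout this range. Also, unlike the rank criterion of Stegeman et al. (2006), our argument does not certify the uniqueness of a given solution.
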